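# ON THE RATE OF CONVERGENCE OF ONE-SWEEP DOUBLE SPLITTINGS OF FIVE-POINT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar, Mishra and Mishra showed that a convergent double $K$-weak splitting of type II is never faster than the associated single splitting. We ask how fast a double splitting can be if cone nonnegativity is given up but the cost of a relaxation sweep is kept. Let $A$ be a five-point Dirichlet diffusion matrix on any subset of an $N\times N$ grid, with arbitrary edge coefficients in a fixed interval $[1,\gamma]$. We construct double splittings $A=P-R-S$ in which $P,R,S$ have the sparsity pattern of $A$ and $P$ is triangular in a suitable ordering. One of them has convergence factor at most $1-cN^{-4/7}(\log N)^{-2}$. Another, combined with a stationary two-step extrapolation, reduces the error by a factor $\varepsilon$ in $O(N^{2/5}\log N\,\log(N/\varepsilon))$ sweeps. For the Poisson equation, the corresponding exponent is $1$ for SOR in its best ordering, and $1/2$ in the classical bounds for accelerated SSOR and modified incomplete Cholesky methods. Our constants depend on $\gamma$, and we do not prove that the exponents are optimal.

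*Keywords:* linear system; double splitting; successive over-relaxation; ordering; convergence theorem; Poisson equation

*MSC 2020:* 65F10, 65N22

## 1. Introduction

Let $N\ge10$, and let $\Omega\subseteq\{1,\dots,N\}^2$ have $n\geq1$ points. We study the linear system

$$Ax=b,\tag{1.1}$$

where the real symmetric matrix $A$ is defined by

$$\langle Av,v\rangle=\sum_{e=\{x,y\}}c_e|v(x)-v(y)|^2,\qquad 1\le c_e\le\gamma .\tag{1.2}$$

The sum runs over the edges of $\mathbb Z^2$, and $v$ is extended by zero outside $\Omega$. No regularity of $\Omega$ or of the coefficients is assumed. The full square with $c_e\equiv1$ gives the usual discrete Poisson equation.

A double splitting $A=P-R-S$, in the sense of Woźnicki [15], generates the iteration

$$Px^{k+1}=Rx^k+Sx^{k-1}+b .\tag{1.3}$$

On pairs of consecutive iterates, one step is the map

$$\mathcal F(\mathbf y)=W\mathbf y+\begin{pmatrix}P^{-1}b\\0\end{pmatrix},\qquad W=\begin{pmatrix}P^{-1}R&P^{-1}S\\ I&O\end{pmatrix}.\tag{1.4}$$

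We call it a *one-sweep double splitting* if $P,R,S$ vanish outside the sparsity pattern of $A$, and $P$ is nonsingular and lower triangular for some ordering of $\Omega$. A step then consists of two five-point products and one forward substitution. The double Gauss–Seidel and double SOR splittings tested in [11] are examples.

Hou [9], Wang [14], and Shekhar, Mishra and Mishra [11] developed the convergence theory of (1.3) under nonnegativity assumptions with respect to a proper cone. Within that theory the second iterate brings no gain: a convergent double $K$-weak splitting of type II satisfies $\varrho(W)\ge\varrho(P^{-1}(R+S))$, see [11, Subsection 3.2].

For the Poisson equation, Young's SOR method [16] needs of the order of $N$ sweeps per digit. By results of Kahan and Varga, no ordering and no relaxation factor improve on this [12], [13]. Semi-iterative acceleration of consistently ordered SOR does not help either, if only the interval containing the Jacobi spectrum is used [5]. Oswald and Zhou [10] showed that reordering removes a logarithmic factor from general SOR bounds. With a forward and a backward sweep in each step, and with Chebyshev or conjugate gradient acceleration, SSOR [1] and modified incomplete Cholesky factorization [7] need $O(N^{1/2})$ steps per digit. Alternating direction methods [13], tangential decompositions [4] and multigrid are faster, but they use line solves or coarse grids.

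Our aims are to

(i) construct one-sweep double splittings of every matrix (1.2), with an ordering that does not depend on the coefficients;

(ii) show that (1.3) itself can achieve $\varrho(W)\le1-cN^{-4/7}(\log N)^{-2}$ (Theorem 3.2);

(iii) show that, with a stationary extrapolation that needs no further sweep, $O(N^{2/5}\log N\log(N/\varepsilon))$ sweeps reduce the error by a factor $\varepsilon$ (Theorem 3.3).

The constants depend only on $\gamma$. Thus one fixed triangular solve without fill-in is enough to pass the exponent $1/2$.

The sweep first runs along a sparse family of meandering paths, called wires, and then through the remaining points. Several ingredients have precedents. Treating a heavily weighted part first is the idea of the Dirichlet–Neumann method [3], and comparison with a subgraph through congestion comes from support-graph preconditioning [2]. Bounding a drift by its stream function is standard for convection-enhanced diffusion [6]. The use of quadratic variation and its duality with step functions follows L. C. Young [17] and the theory of $U^2$ and $V^2$ spaces [8].

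Section 2 contains four general lemmas. Section 3 gives the construction and the convergence theorems. Section 4 compares them with classical splittings of the Poisson matrix.

## 2. Preliminaries

Vectors may be complex. We write $\langle u,v\rangle=\sum u(x)\overline{v(x)}$, $\|v\|$ for the Euclidean norm, and $\|v\|_A^2=\langle Av,v\rangle$. Summation along rows gives

$$\|v\|\le N\|v\|_A .\tag{2.1}$$

The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. A matrix indexed by $\mathbb Z^2$ and its restriction to $\Omega$ are denoted by the same letter. A *face* is a unit square of the lattice, identified with its centre.

For a real function $\Psi$ on the faces and adjacent vertices $x,y$, let $(J_\Psi)_{xy}$ be the value of $\Psi$ to the right of the step from $x$ to $y$ minus its value to the left. All other entries are zero. Then $J_\Psi$ is skew-symmetric and has zero row sums on $\mathbb Z^2$.

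**Lemma 2.1.** *If $\Psi$ is bounded, then $|\langle J_\Psi u,v\rangle|\le2\sup|\Psi|\,\|u\|_A\|v\|_A$.*

*Proof.* Let $v_1,\dots,v_4$ be the values of $v$ at the corners of a face $f$, in clockwise order. Collecting terms by faces gives

$$\langle J_\Psi v,v\rangle=2\mathrm i\sum_f\Psi(f)\operatorname{Im}\bigl(\overline{(v_3-v_1)}\,(v_4-v_2)\bigr).$$

The product of the diagonals of a quadrilateral is at most half the sum of the squares of its sides, and every edge belongs to two faces. This proves the bound for $u=v$. The general case follows because $\mathrm iJ_\Psi$ is Hermitian. □

For the rest of this section, fix a family of disjoint two-sided infinite directed paths and a finite set $\Gamma$ of their vertices. Functions on $\Gamma$ are extended by zero to the paths, and $x^-$ denotes the predecessor of $x$. Put

$$\operatorname{var}(V)^2=\sup\sum_j|V(a_j)-V(b_j)|^2,$$

where the supremum is over finite families of edge-disjoint path segments $[a_j,b_j]$. Given $\ell\ge10$ and $\kappa:\Gamma\to[0,8\gamma]$, define

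$$\|V\|_0^2=\sum_{x\in\Gamma}\bigl(\ell^{-2}+\kappa(x)\bigr)|V(x)|^2,\qquad \|V\|_*^2=\ell\operatorname{var}(V)^2+\|V\|_0^2.\tag{2.2}$$

**Lemma 2.2.** *Suppose finitely many segments $[a_j,b_j]$ have weights $\pi_j\ge0$, and the segments containing any one edge have total weight at most $\omega$. Then $\sum_j\pi_j|V(a_j)-V(b_j)|^2\le\omega\operatorname{var}(V)^2$.*

*Proof.* By approximation and scaling, we may take the weights and $\omega$ to be integers, and regard the weights as multiplicities. Greedy colouring in the order of the initial endpoints divides the segments into $\omega$ edge-disjoint families. □

**Lemma 2.3.** *Let $\Pi\ge0$ be a matrix on $\Gamma$ with $\Pi_{xy}=0$ for $x,y$ on different paths. Suppose that the row and column sums at each $x$ lie in $[1-\kappa(x),1]$. Suppose also that, for every edge, the entries $\Pi_{xy}$ with $x,y$ on opposite sides of it have sum at most $C\ell$. Then*

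$$|\langle(I-\Pi)V,U\rangle|\le C\log\ell\,\|V\|_*\|U\|_* .$$

*Proof.* Run the killed Markov chain with transition matrix $\Pi$ for $s$ steps, and let $X$ be the last vertex it occupies. Then

$$((I-\Pi^s)V)(x)=\mathbb E_x\bigl[V(x)-V(X)+V(X)\mathbf 1_{\rm killed}\bigr].$$

Start the chain from counting measure. Since the column sums are at most one, its distribution at each step is bounded by counting measure. Hence the pairs $(x,X)$ separated by a given edge have total weight at most $Cs\ell$, and the weight killed at $y$ is at most $s\kappa(y)$. Jensen's inequality and Lemma 2.2 give

$$\|(I-\Pi^s)V\|^2\le Cs\|V\|_*^2 .$$

The same holds for $\Pi^\top$. Now use the telescoping identity

$$I-\Pi=\sum_{j=0}^{k-1}2^{-j-1}\bigl(I-\Pi^{2^j}\bigr)^2+2^{-k}\bigl(I-\Pi^{2^k}\bigr),\qquad k=\lceil2\log_2\ell\rceil .$$

Each of the first $k$ terms contributes at most $C\|V\|_*\|U\|_*$. The last contributes at most $2\ell^{-2}\|V\|\|U\|\le2\|V\|_*\|U\|_*$. □

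**Lemma 2.4.** *Let $(GV)(x)=\omega(x)(V(x)-V(x^-))$ for $x\in\Gamma$, where $\omega$ is constant on each path and $\omega\ge\omega_0>0$. Then*

$$\|V\|_*\le C\|V\|_0+\frac{C\ell}{\omega_0}\sup_{U\ne0}\frac{|\langle GV,U\rangle|}{\|U\|_*}.$$

*Proof.* Give $x$ the mass $\ell^{-2}+\kappa(x)$. Starting at its last vertex, divide each maximal run of consecutive vertices of $\Gamma$ into blocks of mass between $\ell$ and $C\ell$, leaving possibly one initial block of mass less than $\ell$.

Partition each block $\mathcal I$ into intervals $I_j$ so as to maximize

$$d_{\mathcal I}^2=\sum_j|\Delta_j|^2,\qquad \Delta_j=\sum_{x\in I_j}\bigl(V(x)-V(x^-)\bigr),$$

and put $d^2=\sum d_{\mathcal I}^2$. The oscillation of $V$ on $\mathcal I$ is at most $d_{\mathcal I}$, so

$$\max_{\mathcal I}|V|^2\le2d_{\mathcal I}^2+2\ell^{-1}\sum_{\mathcal I}(\ell^{-2}+\kappa)|V|^2 .$$

This also holds for an initial block, because $V$ vanishes just before it.

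In an edge-disjoint family of segments, at most two can have exactly one endpoint in a given block. Therefore

$$\operatorname{var}(V)^2\le d^2+4\sum_{\mathcal I}\max_{\mathcal I}|V|^2\le9d^2+8\ell^{-1}\|V\|_0^2 .$$

Take $U=\sum\Delta_j\mathbf 1_{I_j}$, summed over all the chosen intervals. The same counting gives $\operatorname{var}(U)^2\le4d^2$, and the bound on the masses gives $\|U\|_0^2\le C\ell d^2$. Since $\langle GV,U\rangle\ge\omega_0d^2$, the supremum in the statement is at least $c\,\omega_0d/\sqrt\ell$. The result follows. □

## 3. Main results

**3.1. Construction of the splitting.** Fix an integer $\ell$ with $10\le\ell\le N$, and put $H=2\ell^2$, $Y=H+2\ell$. For a vertex or face $(x_1,x_2)$ use the coordinates

$$p=x_1-x_2,\qquad q=x_1+x_2,\qquad r=q-\tau(p),\qquad\text{where }\ \tau(p)=\operatorname{dist}(p,2\ell\mathbb Z).$$

The integer $r$ is even at vertices and odd at faces. In the $(p,q)$-plane the lattice steps are $(\pm1,\pm1)$, which we denote by $\nearrow,\nwarrow,\searrow,\swarrow$.

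Let $\chi$ be the continuous function with $\chi(0)=0$ that has slope zero on $[-1,H+1]+Y\mathbb Z$ and slope one elsewhere. Thus $\chi(r+Y)=\chi(r)+2\ell-2$. On the faces, set

$$\psi=\tau(p)+\chi(r).$$

Between adjacent faces, the increment of $\psi$ equals that of $\tau$ or that of $q$, so it is $\pm1$. Direct every edge so that the larger value of $\psi$ lies on its right. Two cases will be needed.

- At a vertex with $r\in[0,H]+Y\mathbb Z$, the function $\psi-\tau$ is constant on the four surrounding faces. The two edges leading to an adjacent column $p\pm1$ both point upwards if $\tau$ is increasing between the two columns, and both point downwards otherwise.
- At every other vertex, $\psi-q$ is constant on the surrounding faces, and all four edges point towards decreasing $p$.

The *wire* $\Gamma_0$ is the two-sided infinite path obtained by repeating, from the origin, the steps

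$$\nearrow\,(\nearrow\nwarrow)^{\ell^2}\nearrow^{\ell-1}\ \searrow\,(\searrow\swarrow)^{\ell^2}\searrow^{\ell-1}.$$

Its vertices form *walls*

$$\{0\le r\le H,\ \ p\in\{j\ell+1,\,j\ell+2\}\},\qquad j\in\mathbb Z,$$

joined by *links*. The $j$th link occupies $j\ell+3\le p\le(j+1)\ell$, at level $r=H$ for even $j$ and at level $r=0$ for odd $j$.

The wire $\Gamma_i$ is the translate of $\Gamma_0$ by $iY$ in the $q$-direction. By the first case above, each wire follows the directions of its edges. Two wire vertices are adjacent only if they are consecutive on one wire.

**Lemma 3.1.** *Every directed cycle contains a wire vertex.*

*Proof.* It suffices to consider a simple cycle. Across its edges, $\psi$ is either always larger inside or always smaller inside. Taking the maximum or minimum over the enclosed faces, we find an enclosed face $(p,q)$ at which $\psi$ has a strict local extremum.

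If $\ell\nmid p$, this face has two neighbours with the same $r$ and with values $\psi\pm1$, which is impossible. Hence $\ell\mid p$, and its four neighbours have equal values of $\tau$ and of $\psi$. Their $r$-coordinates are $r_0\pm1$, where $r_0$ is the $r$-coordinate of the corner $(p+1,q)$. Thus $\chi(r_0-1)=\chi(r_0+1)$, that is, $r_0\in[0,H]+Y\mathbb Z$. This corner lies on a wall. Its wire is unbounded and therefore meets the cycle. □

Let $\Gamma=\Omega\cap\bigcup_i\Gamma_i$. In block notation, index 1 refers to $\Gamma$ and index 2 to $\Omega\setminus\Gamma$.

Put $J_{xy}=1=-J_{yx}$ for each directed edge $x\to y$ that is not an edge of a wire, and let the other entries be zero. Let $A'$ be given by (1.2) with $c_e$ replaced by

$$c'_e=\begin{cases}c_e,&\text{if $e$ has an endpoint on a wire},\\1,&\text{otherwise},\end{cases}$$

and set $B=A'+J$. Then

$$\gamma^{-1}\|v\|_A^2\le\operatorname{Re}\langle Bv,v\rangle=\|v\|_{A'}^2\le\|v\|_A^2,\qquad B_{11}=A_{11}.\tag{3.1}$$

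On $\mathbb Z^2$, the matrix $B$ has nonpositive off-diagonal entries and zero row and column sums. For distinct $x,y$ off the wires, $B_{xy}\ne0$ only if $y\to x$. By Lemma 3.1, $B_{22}$ is lower triangular in a topological ordering, and its diagonal is positive.

We traverse the even-numbered wires forwards and the odd-numbered wires backwards, and $x^-$ refers to this traversal. For a parameter $g\ge0$ and $x\in\Gamma\cap\Gamma_i$, put

$$(GV)(x)=2\Phi_i\bigl(V(x)-V(x^-)\bigr),\qquad \Phi_i=\begin{cases}g\ell+4\ell-2,&i\text{ even},\\ g\ell,&i\text{ odd}.\end{cases}$$

Let $\Theta$ be the diagonal matrix equal to $(-1)^i$ on $\Gamma_i$, and define

$$\Lambda=B_{11}-B_{12}B_{22}^{-1}B_{21},\qquad \Lambda_0=\tfrac12(\Lambda+\Theta\Lambda\Theta),$$

$$\kappa=(\Lambda_0+\Lambda_0^\top)\mathbf 1,\qquad M=g\operatorname{diag}(\ell^{-2}+\kappa).$$

We shall see that $0\le\kappa\le8\gamma$, and we use this $\kappa$ in (2.2). The parameters are

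$$g=C_1\log\ell,\qquad t=C_2\,g\,(\ell+N\ell^{-3/2}),\tag{3.2}$$

where $C_1,C_2\ge1$ will be fixed in Theorem 3.1. Until then, $c$ and $C$ do not depend on $C_1,C_2$.

With $Z(w)=(w-1)A+B$, consider the quadratic matrix polynomial

$$T(w)=\begin{pmatrix}(w^2-1)A_{11}+w(G+t^{-1}M)+M&(w-1)Z_{12}(w)\\[2pt](w+1)Z_{21}(w)&wZ_{22}(w)\end{pmatrix}.\tag{3.3}$$

Its leading coefficient is $A$.

**Definition 3.1.** The *wire splitting with spacing $\ell$* is given by

$$P=\gamma^2T(1),\qquad S=-\gamma^2T(1-\gamma^{-1}),\qquad R=P-S-A .$$

All three matrices have the sparsity pattern of $A$, and

$$P=\gamma^2\begin{pmatrix}G+(1+t^{-1})M&O\\2B_{21}&B_{22}\end{pmatrix}.$$

Order the wire vertices first, along their traversals, and then the other vertices topologically. Then $P$ is lower triangular with positive diagonal, so this is a one-sweep double splitting. It can be set up in $O(n)$ operations, since $\kappa$ requires only four triangular solves.

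Comparing the values at $\lambda=0,1$ and the leading coefficients, we obtain

$$\lambda^2P-\lambda R-S=\gamma^2(\lambda-1)^2\,T\Bigl(1+\frac1{\gamma(\lambda-1)}\Bigr).\tag{3.4}$$

**3.2. Estimates on the wires.** Although the wires carry large flows, these flows and those in $J$ cancel over long distances. In the next lemma $G$ is extended by zero outside $\Gamma$.

**Lemma 3.2.** *For every $g\ge0$, we have $|\langle(J+G)u,v\rangle|\le C(g+1)\ell\,\|u\|_A\|v\|_A$.*

*Proof.* The symmetric part of $G$ is the form (1.2) with coefficient $\Phi_i$ on the edges of $\Gamma_i$ and zero elsewhere. It is nonnegative and satisfies the required bound.

The skew part of $J+G$ is $J_\Psi$, where $\Psi=\psi+i+\eta_i$ on the faces between $\Gamma_i$ and $\Gamma_{i+1}$, and

$$\eta_0=0,\qquad \eta_i-\eta_{i-1}=-(-1)^i\Phi_i .$$

Indeed, the term $i$ removes the unit flow from the wire edges, and $\eta_i$ supplies the flow of $G$. On those faces,

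$$\psi+i=(2\ell-1)i+O(\ell),\qquad \eta_i=-(2\ell-1)i+O((g+1)\ell).$$

Now apply Lemma 2.1. □

The matrix $Q=I-B/(4\gamma)$ is doubly stochastic on $\mathbb Z^2$. An *excursion* is a sequence $x_0,\dots,x_k$, $k\ge1$, whose first and last vertices lie on wires and whose other vertices do not. Its weight is $\prod_j Q_{x_jx_{j+1}}$.

By planarity, an excursion joins a wire to itself or to a neighbouring wire. Let $\Pi_{xy}$ and $\Pi'_{xy}$ be the total weights of the excursions from $x$ to $y$ of these two kinds, respectively, that stay in $\Omega$. Expanding $B_{22}^{-1}$ in a Neumann series gives

$$\Lambda=4\gamma(I-\Pi-\Pi'),\qquad\Lambda_0=4\gamma(I-\Pi).\tag{3.5}$$

The row and column sums of $\Pi+\Pi'$ are at most one. It follows that $0\le\kappa\le8\gamma$, that the row and column sums of $\Pi$ at $x$ are at least $1-\kappa(x)$, and that those of $\Pi'$ are at most $\kappa(x)$.

**Lemma 3.3.** *We have $|\langle\Lambda V,U\rangle|\le C\log\ell\,\|V\|_*\|U\|_*$.*

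*Proof.* The Cauchy–Schwarz inequality gives $|\langle\Pi'V,U\rangle|\le\|V\|_0\|U\|_0$. By Lemma 2.3, it remains to show that the excursions with both ends on one wire, on opposite sides of a given edge $e$, have total weight at most $C\ell$. We count all such excursions in $\mathbb Z^2$. After a translation, $e$ belongs to $\Gamma_0$. Let $(p_0,q_0)$ be one of its endpoints.

The excursions through any given vertex have total weight at most two. For a wire vertex this follows from double stochasticity. For another vertex, split the excursion at its first visit there. The initial parts have total weight at most one because $Q^\top$ is stochastic, and so do the final parts because $Q$ is stochastic.

Call the set $\{r\in[4,H-4]+Y\mathbb Z\}$ the *core*. Let $\Xi$ consist of the vertices with $|r|\le2Y$ that satisfy one of the following conditions:

(a) $|p-p_0|\le1$ and the vertex is outside the core;

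(b) $|p-p_0|\le2\ell$ and $r\in\{2,H-2\}+Y\mathbb Z$;

(c) $|p-p_0|\le2\ell$ and $q=q_0$.

There are $O(\ell)$ such vertices, so the excursions meeting $\Xi$ have total weight $O(\ell)$.

Consider one of our excursions that avoids $\Xi$. It cannot cross $\Gamma_{\pm1}$, so it stays in $|r|\le2Y$. Along $\Gamma_0$, the coordinate $p$ never falls more than one below an earlier value. Hence the excursion visits a vertex with $|p-p_0|\le1$, and by (a) this vertex is in the core.

The excursion cannot pass through a wall, and $r$ changes by $0$ or $\pm2$ at each step. By (b), it therefore stays in the core and in $|p-p_0|\le\ell+1$, and both its ends lie on walls. If they lay on the same wall, then $e$ would lie on that wall between them. Since $q$ is monotone along a wall, the excursion would visit $q=q_0$, contrary to (c). Thus it crosses from one wall to the next within the core.

At a core vertex off the wires, one of the two edges leading to an adjacent column is incoming and the other is outgoing. The probability of moving to that column is therefore $1/(2\gamma)$ if the column is not part of a wall, and at least $1/(2\gamma)$ if it is. After the first step, the distance in $p$ from the starting wall is thus a supermartingale until the walk returns, leaves the core, or reaches distance $\ell-2$. The crossing probability is at most $1/(\ell-2)$. There are $O(\ell^2)$ possible starting vertices, so these excursions also have total weight $O(\ell)$. □

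Define the extension $EU$ of a vector $U$ on $\Gamma$ by $(EU)_1=U$ and $(B^\top EU)_2=0$. Then, for all $v$,

$$\langle Bv,EU\rangle=\langle\Lambda v_1,U\rangle,\qquad \|EU\|_{A'}^2=\operatorname{Re}\langle\Lambda U,U\rangle.\tag{3.6}$$

The next lemma shows that the diagonal term $M$ is small on average.

**Lemma 3.4.** *For every $v$, we have $\|v_1\|_0\le C(\ell+N\ell^{-3/2})\|v\|_A$.*

*Proof.* Write $V=v_1$ and $a=\|v\|_A$. The set

$$\Sigma=\{p\equiv1,2\ \ (\mathrm{mod}\ \ell)\}\cup\{q\in[H,Y+\ell]+Y\mathbb Z\}$$

contains all the wires. Along a row $x_2=\mathrm{const}$, both $p$ and $q$ increase by one at each step, so a row segment of $Y$ vertices contains $O(\ell)$ points of $\Sigma$. On such a segment,

$$\max|v|^2\le2Y^{-1}\sum|v|^2+2Y\sum_{\{x,y\}}|v(x)-v(y)|^2 .$$

Summing over segments and using (2.1), we get

$$\ell^{-2}\sum_\Sigma|v|^2\le C(N^2\ell^{-3}+\ell)\,a^2.\tag{3.7}$$

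This bounds the part of $\|V\|_0^2$ that does not involve $\kappa$.

The symmetric matrix $\Lambda_0+\Lambda_0^\top$ has nonpositive off-diagonal entries and row sums $\kappa$. Hence, by (3.6),

$$\sum\kappa|V|^2\le2\operatorname{Re}\langle\Lambda_0V,V\rangle=\|EV\|_{A'}^2+\|E\Theta V\|_{A'}^2.\tag{3.8}$$

Let $\phi$ be either the constant 1, or the function of $q$ that equals $(-1)^i$ on $[iY-2,\,iY+H+\ell+2]$ and is linear in between. Then $(\phi v)_1$ is $V$ or $\Theta V$, respectively. The increments of $\phi$ are $O(1/\ell)$ and occur only within $\Sigma$, so (3.7) gives

$$\|\phi v\|_A\le C(\ell+N\ell^{-3/2})\,a .$$

At a vertex where $\phi$ is not locally constant, the incoming edges come from $(p+1,q\pm1)$ and the outgoing edges lead to $(p-1,q\pm1)$. Thus $J\phi=0$ on $\mathbb Z^2$, and

$$\bigl(J(\phi v)-\phi Jv\bigr)(x)=\sum_yJ_{xy}\bigl(\phi(y)-\phi(x)\bigr)\bigl(v(y)-v(x)\bigr).$$

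The Euclidean norm of this commutator is at most $Ca/\ell$.

Put $d=E(\phi v)_1-\phi v$. This vector vanishes on the wires. Any $5\ell$ consecutive vertices of a row include a wall vertex, so $\|d\|\le C\ell\|d\|_A$, and consequently $\|\phi d\|_A\le C\|d\|_A$. Moreover $\langle Gv,\phi d\rangle=0$. Lemma 3.2 with $g=0$ and the commutator bound therefore give

$$|\langle J(\phi v),d\rangle|\le C\ell a\|d\|_A .$$

By the definition of $E$,

$$\|d\|_{A'}^2=-\operatorname{Re}\langle(A'-J)(\phi v),d\rangle\le C\bigl(\|\phi v\|_A+\ell a\bigr)\|d\|_A .$$

Hence $\|E(\phi v)_1\|_A\le C(\ell+N\ell^{-3/2})a$ for both choices of $\phi$. Inserting this in (3.8) completes the proof. □

**3.3. Convergence of the wire splitting.** We first locate the points at which $T(w)$ can be singular.

**Theorem 3.1.** *The constants $C_1,C_2$ in (3.2) can be chosen, depending only on $\gamma$, so that $T(w)$ is nonsingular and $\|T(w)^{-1}\|\le CN^2$ whenever*

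$$\operatorname{Re}w\ge1-\frac1{2\gamma}\qquad\text{or}\qquad|w|\ge t .$$

*Proof.* For the moment assume only that $|w|\ge1/4$, and let $T(w)y=f$. Put

$$V=v_1=\frac{w+1}{w}\,y_1,\qquad v_2=y_2,\qquad \varphi=(Z(w)v)_1,\qquad\mu=\frac1t+\frac1w .$$

Since $Z_{11}(w)=wA_{11}$, the two block equations give

$$(1-w^{-2})\varphi+GV+\mu MV=F_1,\qquad (Z(w)v)_2=F_2,\tag{3.9}$$

where $F_1=(w+1)w^{-2}f_1$ and $F_2=w^{-1}f_2$. Write

$$a=\|v\|_A,\qquad m=\langle MV,V\rangle^{1/2},\qquad D=a^2+\frac{m^2}{|w|^2},\qquad\delta=N\|F\|\le CN\|f\|,$$

and let $\|U\|_g=\sqrt g\,\|U\|_*$. By Lemma 3.3, (3.1) and (3.6),

$$|\langle\Lambda V,U\rangle|\le\epsilon^2\|V\|_g\|U\|_g,\qquad\|EU\|_A\le\epsilon\|U\|_g,\qquad\epsilon^2=C/C_1 .$$

We take $C_1$ large enough that $\epsilon\le1$. Test $Z(w)v$ against $EU$. By (3.6) and (3.9),

$$\langle\varphi,U\rangle=\langle\Lambda V,U\rangle+(w-1)\langle Av,EU\rangle-\langle F_2,(EU)_2\rangle .$$

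Since $|w-1|\le5|w|$, this and (2.1) imply

$$|\langle\varphi,U\rangle|\le\epsilon\|U\|_g\bigl(\epsilon\|V\|_g+5|w|a+\delta\bigr).\tag{3.10}$$

Next apply Lemma 2.4 with $\omega_0=2g\ell$, and express $GV$ by (3.9). We have $|\mu|\le5$, $|1-w^{-2}|\le17$, $|\langle MV,U\rangle|\le m\|U\|_g$ and $|\langle F_1,U\rangle|\le\delta\|EU\|_A$. Therefore

$$\|V\|_g\le C\bigl(m+\epsilon^2\|V\|_g+|w|a+\delta\bigr).$$

For large $C_1$, the term containing $\|V\|_g$ can be absorbed on the left. Taking $U=V$ in (3.10), we obtain $|\langle\varphi,V\rangle|\le C\epsilon(m+|w|a+\delta)^2$. We now fix $C_1$ so large that

$$|w|^{-2}|\langle\varphi,V\rangle|\le\frac{D}{4\gamma}+\delta^2 .\tag{3.11}$$

Testing (3.9) against $v$ gives the identity

$$(w-1)a^2+\langle Bv,v\rangle+\langle GV,V\rangle+\mu m^2=w^{-2}\langle\varphi,V\rangle+\langle F,v\rangle .$$

Here $\operatorname{Re}\langle GV,V\rangle\ge0$ and $\operatorname{Re}\mu=t^{-1}+|w|^{-2}\operatorname{Re}w$. Taking real parts, and using (3.1) and (3.11), we get

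$$\Bigl(\operatorname{Re}w-1+\frac3{4\gamma}\Bigr)D+\frac{m^2}{t}\le\delta^2+\delta a.\tag{3.12}$$

Taking absolute values instead, and using Lemma 3.2, we get

$$|w|a^2\le Cg\ell\,a^2+C\Bigl(\frac1t+\frac1{|w|}\Bigr)m^2+\delta^2+\delta a.\tag{3.13}$$

If $\operatorname{Re}w\ge1-1/(2\gamma)$, then (3.12) implies $a\le C\delta$.

Suppose that $|w|\ge t$, and put $t_0=t/C_2$. Lemma 3.4 gives $m\le Ct_0a$, so the first two terms on the right of (3.13) add up to at most $Ct_0a^2$. Fixing $C_2$ large enough, we again obtain $a\le C\delta$.

In both cases $|w/(w+1)|\le2$. Hence $\|y\|\le2Na\le CN^2\|f\|$. □

From now on $C_1,C_2$ have these values. The next theorem concerns the double iteration (1.3) without any acceleration.

**Theorem 3.2.** *Let $A$ satisfy (1.2). Its wire splitting with spacing $\ell=\max\{10,\lceil N^{2/7}\rceil\}$ is a one-sweep double splitting with*

$$\varrho(W)\le1-\frac{c}{N^{4/7}\log^2N},$$

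*where $c>0$ depends only on $\gamma$.*

*Proof.* Let $\lambda$ be an eigenvalue of $W$. Then $\lambda^2P-\lambda R-S$ is singular, so $\lambda\ne1$. Put $s=1/(\lambda-1)$ and $w=1+s/\gamma$. By (3.4), $T(w)y=0$ for some $y\ne0$, and Theorem 3.1 gives $|w|<t$. Note that

$$1-|\lambda|^2=-\frac{1+2\operatorname{Re}s}{|s|^2}.$$

If $|w|<1/4$ or $w=-1$, then $\operatorname{Re}s\le-3/4$ and $|s|\le2\gamma$. Hence $1-|\lambda|^2\ge1/(8\gamma^2)$.

Otherwise the vector $v$ in the preceding proof is nonzero, and (3.12) and (3.13) hold with $\delta=0$. From (3.12) we obtain $\operatorname{Re}s\le-\frac34-\frac{\gamma m^2}{tD}$, and therefore

$$1-|\lambda|^2\ge\frac{c}{|w|^2}\Bigl(1+\frac{m^2}{tD}\Bigr).$$

Since $|w|<t$, inequality (3.13) shows that either $|w|\le Cg\ell$ or $|w|^2D\le Cm^2$. Thus

$$1-|\lambda|^2\ge c\min\{(g\ell)^{-2},\,t^{-1}\}.$$

For the stated $\ell$, both $(g\ell)^2$ and $t$ are $O(N^{4/7}\log^2N)$. □

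The term $(g\ell)^2$ accounts for eigenvalues that may lie close to the unit circle without being equally close to 1. It can be removed by the stationary form of the Chebyshev recurrence for a circular arc. With $\mathcal F$ as in (1.4), put

$$\mathbf y^{k+1}=\frac{1+\beta}{2}\bigl(\mathbf y^k+\mathcal F(\mathbf y^k)\bigr)-\beta\,\mathcal F(\mathbf y^{k-1}),\qquad\mathbf y^{-1}=\mathbf y^0,\qquad\beta=1-\frac1{\gamma t}.\tag{3.14}$$

The value $\mathcal F(\mathbf y^{k-1})$ is retained from the previous step, so each step requires one sweep. Let $\mathbf y^*$ be the vector whose two halves both equal $A^{-1}b$.

**Theorem 3.3.** *Let $A$ satisfy (1.2), and use its wire splitting with spacing $\ell=\max\{10,\lceil N^{2/5}\rceil\}$. For every $b$ and $\mathbf y^0$, the iterates (3.14) satisfy*

$$\|\mathbf y^k-\mathbf y^*\|\le N^{C}\exp\Bigl(-\frac{ck}{N^{2/5}\log N}\Bigr)\|\mathbf y^0-\mathbf y^*\|,\qquad k\ge0,$$

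*where $c,C$ depend only on $\gamma$. In particular, for $0<\varepsilon<1$ the error is reduced by the factor $\varepsilon$ in $O(N^{2/5}\log N\,\log(N/\varepsilon))$ sweeps.*

*Proof.* Put $\alpha=(1+\beta)/2$, $\eta=1-\beta$ and $\mathbf e^k=\mathbf y^k-\mathbf y^*$. For small $\zeta$, the series $\mathbf e(\zeta)=\sum_{k\ge0}\mathbf e^k\zeta^k$ satisfies

$$(1-\alpha\zeta)(I-\xi W)\,\mathbf e(\zeta)=(I-\beta\zeta W)\,\mathbf e^0,\qquad\xi=\frac{\zeta(\alpha-\beta\zeta)}{1-\alpha\zeta}.\tag{3.15}$$

We show that $\mathbf e(\zeta)$ extends analytically to $|\zeta|\le1+\eta/100$. In this disc $|1-\alpha\zeta|\ge\eta/3$. The matrix $I-\xi W$ is invertible exactly when $P-\xi R-\xi^2S$ is. In that case, with $X=(P-\xi R-\xi^2S)^{-1}$,

$$(I-\xi W)^{-1}=\begin{pmatrix}XP&\xi XS\\ \xi XP&I+\xi^2XS\end{pmatrix}.\tag{3.16}$$

At $\zeta=1$ we have $\xi=1$ and $X=A^{-1}$. For $\zeta\ne1$, put

$$u=\frac1{1-\xi}=\frac12\Bigl(\frac1{1-\zeta}+\frac1{1-\beta\zeta}\Bigr),\qquad w=1+\frac{u-1}{\gamma}.$$

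Then (3.4) gives $P-\xi R-\xi^2S=\gamma^2u^{-2}T(w)$.

If $|1-\zeta|\le\eta/4$, then $|1-\beta\zeta|\ge3\eta/4$. Hence $|u|\ge4/(3\eta)$, and $|w|\ge4t/3-1\ge t$.

If $|1-\zeta|>\eta/4$, then $|1-\beta\zeta|\le5|1-\zeta|$. Also $|\zeta|^2-1\le3\eta/100$ and $1-\beta^2|\zeta|^2\ge\eta$. Therefore

$$4\operatorname{Re}u-2=\frac{1-|\zeta|^2}{|1-\zeta|^2}+\frac{1-\beta^2|\zeta|^2}{|1-\beta\zeta|^2}\ge\frac{\eta}{|1-\zeta|^2}\Bigl(\frac1{25}-\frac3{100}\Bigr)>0,$$

so $\operatorname{Re}w\ge1-1/(2\gamma)$.

Theorem 3.1 applies in both cases, which proves the analyticity. On the circle $|\zeta|=1+\eta/100$ we have $|u|,|\xi|\le Ct$, and thus $\|X\|\le Ct^2N^2$. Moreover $\|P\|,\|R\|,\|S\|\le Cg\ell$, and $\|P^{-1}\|\le CN^2$ by Theorem 3.1 at $w=1$. Equations (3.15) and (3.16) give $\|\mathbf e(\zeta)\|\le N^C\|\mathbf e^0\|$ on this circle. By Cauchy's estimate,

$$\|\mathbf e^k\|\le N^C\Bigl(1+\frac1{100\gamma t}\Bigr)^{-k}\|\mathbf e^0\| .$$

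For the stated $\ell$, we have $t\le CN^{2/5}\log N$. □

Since $\mathbf e^k=p_k(W)\mathbf e^0$ for a polynomial $p_k$ of degree at most $k$ with $p_k(1)=1$, the same bound holds for the residuals of unrestarted GMRES applied to $\mathbf y=\mathcal F(\mathbf y)$.

## 4. Comparison for the Poisson equation

Let $\Omega$ be the full square, $c_e\equiv1$ and $h=1/(N+1)$. The wire splitting has $P^{-1}\ge0$, because $P$ is a triangular $M$-matrix. The following consequence of known comparison theorems shows that no fast one-sweep splitting can also have $R,S\ge0$.

**Proposition 4.1.** *Every one-sweep double splitting of the Poisson matrix with $P^{-1},R,S\ge0$ satisfies $\varrho(W)\ge\cos^2\pi h$.*

*Proof.* Write $A=4I-L-U$, with $L$ strictly lower and $U$ strictly upper triangular in the ordering that makes $P$ lower triangular. The nonnegative matrix $R+S=P-A$ has strictly upper triangular part $U$, so $R+S\ge U$. By [11, Corollary 3.1 and Subsection 3.2] and the comparison theorem for regular splittings [13],

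$$\varrho(W)\ge\varrho\bigl(P^{-1}(R+S)\bigr)\ge\varrho\bigl((4I-L)^{-1}U\bigr).$$

The last quantity is smallest for consistent orderings [12], where it equals $\cos^2\pi h$. □

Table 1 lists the asymptotic numbers of steps per digit.

| Method | Triangular solves per step | Steps per digit |
|---|---|---|
| One-sweep double regular splitting, any ordering | 1 | at least $cN^2$ |
| SOR, any ordering and relaxation factor | 1 | at least $cN$ |
| Wire splitting, Theorem 3.2 | 1 | $O(N^{4/7}\log^2N)$ |
| Accelerated SSOR or modified incomplete Cholesky | 2 | $O(N^{1/2})$ |
| Extrapolated wire splitting, Theorem 3.3 | 1 | $O(N^{2/5}\log N)$ |

*Table 1. Point methods without fill-in for the Poisson equation.*

These are asymptotic statements in exact arithmetic. We have not optimized $C_1,C_2$ or carried out numerical experiments, and we claim no advantage at the grid sizes used in [11].

## 5. Concluding remarks

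For five-point Dirichlet diffusion matrices with coefficients in $[1,\gamma]$, on arbitrary subsets of an $N\times N$ grid, we have shown the following.

- A one-sweep double splitting can be built in $O(n)$ operations whose convergence factor is at most $1-cN^{-4/7}(\log N)^{-2}$.
- With a different spacing and a stationary extrapolation, $O(N^{2/5}\log N\log(N/\varepsilon))$ sweeps reduce the error by a factor $\varepsilon$, for every right-hand side and starting vector.

The exponent $2/5$ comes from balancing the flow in the wires, of order $\ell$, against the cost $N\ell^{-3/2}$ of the diagonal term. We do not know whether another one-sweep splitting admits a smaller exponent. Three-dimensional problems, and estimates uniform in $\gamma$ (which would cover the extreme mesh aspect ratios of [11]), also remain open.
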